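# Isomorph-free enumeration of the (0, 1) cube in polynomial space and polynomial amortized time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that takes any permutation group of degree $n$ and lists exactly one vector from each of its orbits on $\{0,1\}^n$, with its stabilizer. It uses polynomial space, and its total time is polynomial in $n$ times the number of orbits. Complete enumeration for a symmetric (0, 1) program thus obtains the full saving offered by the group, up to a polynomial factor, without storing past subproblems. We also compute canonical forms under any permutation group in quasipolynomial time and polynomial space. This lists any invariant family closed under taking subsets, given by a membership oracle, in polynomial space and quasipolynomial amortized time.

**Key words.** isomorphism pruning – isomorph-free generation – permutation groups – symmetry

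## 1. Introduction

Let $G$ be a group of permutations of an ordered set $\Omega$ of $n$ points, given by a Schreier-Sims table. It acts on vectors by $(gx)[g(i)]=x[i]$. For an invariant set $X$ of vectors, let $N(X,G)$ be the number of orbits in $X$, and let $N(G)=N(\{0,1\}^\Omega,G)$. A *catalog* of $X$ is a list containing one vector $x$ from each orbit, with generators of its stabilizer $stab(x,G)$.

To solve a (0, 1) program invariant under $G$, it is enough to inspect a catalog. The isomorphism pruning of Margot [16], which builds on orderly generation [22], exploits this without storing the subproblems already met. It pays for this with a test at each node, for which the bound in [16] is factorial in the number of variables fixed to 1. Finding the lexicographic representative behind that test is NP-hard [4]. Margot reports, however, that the test is far faster on average than its bound suggests.

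This raises a basic question. Can isomorphs be rejected exactly, for every group, with polynomial memory and at polynomial cost per orbit? For the whole cube, they can.

**Theorem 1.** *There is a deterministic algorithm that, for every permutation group $G$ of degree $n$, outputs a catalog of $\{0,1\}^n$ in time $n^{O(1)}N(G)$ and space $n^{O(1)}$. The constants do not depend on $G$.*

With constraints, we obtain a weaker time bound.

**Theorem 2.** *Let $X\neq\emptyset$ be a $G$-invariant family of subsets of $\Omega$, closed under taking subsets and given by a membership oracle. A catalog of $X$ can be output deterministically in time $2^{(\log n)^{O(1)}}N(X,G)$ and space $n^{O(1)}$.*

To our knowledge, earlier methods do not meet both bounds of Theorem 1 for arbitrary groups. Schmalz's ladder method [23] and the graph algorithm of Ramon and Nijssen [20] keep tables that grow with the output. Orderly algorithms for general groups [6], [16], [19] have no known polynomial bound per orbit. Canonical augmentation [18] needs canonical forms, which take polynomial time when the composition factors are bounded [4] and quasipolynomial time in general [2]. The latest isomorphism tests [9], [10] are still superpolynomial. Goldberg [8] lists unlabeled graphs in polynomial space, even with polynomial delay, but this concerns one family of groups. Finally, good behavior on uniformly random vectors is not enough, since most orbits may consist of atypical vectors.

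The new ingredients are (i) a proof that every transitive group reduces to smaller groups, or has fast canonical forms, or allows one slow computation to be shared by very many orbits, and (ii) a variant of Babai's canonization that runs in polynomial space.

Section 2 collects known tools and Section 3 proves Theorem 2. Sections 4 to 7 treat four kinds of groups. Section 8 shows that these suffice for Theorem 1, and Section 9 gives applications.

Throughout, subsets are identified with (0, 1) vectors, logarithms are binary, and the output is write-only. A *giant* is a symmetric or alternating group in its natural action. A *block system* is an invariant partition $\mathcal B$, possibly trivial, and $G^{\mathcal B}$ is the group induced on its blocks. The *weight* of a block in $x$ is its number of ones. We often use the bound $N(G)\ge 2^n/|G|$.

## 2. Placements, pruning, and known results

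Orders, orbits, block systems, point stabilizers, normal closures, and kernels and preimages for explicit actions are computable in polynomial time [25]. The cosets of a normal subgroup can be run through in polynomial space and polynomial time each. We take the lexicographically least permutation for each entry of a Schreier-Sims table, so that later choices depend only on the group.

We use the following results, which rest on the classification of finite simple groups.

**(F1)** [7], [17] A primitive group $P$ of degree $d$ has order $O(d^{1+\log d})$ or is a *Cameron group*. The latter means that $\mathrm{Alt}(r)^\ell\le P\le \mathrm{Sym}(r)\wr \mathrm{Sym}(\ell)$, acting on the $\ell$-tuples of $t$-subsets of an $r$-set, with $t\le r/2$. This structure can be found in polynomial time [5]. In particular, $\log|P|=O(\sqrt d\log d)$ unless $P$ is a giant.

**(F2)** [7], [14] If $P$ is primitive of degree $d$ and not a giant, then $P$ is not 6-transitive, and each of its nonidentity elements moves at least $\sqrt d/2$ points.

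**(F3)** [1] Let $H\le\mathrm{Sym}(\Omega)$ and let $\psi$ be a homomorphism from $H$ onto a giant of degree $k>\max(8,2+\log n)$. A point is *affected* if the image of its stabilizer is not a giant. Then the pointwise stabilizer of all unaffected points maps onto a giant. Moreover, each orbit of $\ker\psi$ on affected points has size at most $n/k$.

A *placement* for $G$ assigns to each vector $x$ of an invariant set a nonempty set $C(x)\subseteq G$, such that all elements of $C(x)$ send $x$ to the same vector and

$$C(hx)=C(x)h^{-1}\qquad\text{for all } h\in G. \tag{1}$$

That vector is the *canonical form* of $x$. By (1), $C(x)$ is a left coset of $stab(x,G)$. A construction is *equivariant* if it commutes with the action of $G$, as in (1).

**Lemma 1.** *Suppose that each $x$ is assigned, equivariantly, a nonempty set of branches. A branch is a coset $Hg\subseteq G$ with a placement $C_H$ for $H$ defined at $gx$. Let $C(x)$ be the union of those sets $C_H(gx)g$ that send $x$ to the least vector. Then $C$ is a placement for $G$.*

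*Proof.* By (1), $C_H(gx)g$ does not depend on the choice of $g$ in $Hg$. Replacing $x$ by $hx$ multiplies each of these sets by $h^{-1}$ on the right and leaves the resulting vectors unchanged. □

Branches can be processed one at a time, keeping one element of $C(x)$ and a table for the group found so far. If a known group $F\le stab(x,G)$ is transitive on the branches, we process only one of them and adjoin $F$ to the answer.

Let $W$ be $H$-invariant. Apply a placement for the group induced on $W$ to $(gx)|_W$, and let $C$ be the preimage of the result in $H$. Replacing $Hg$ by $Cg$ is called *placing on $W$*. It is equivariant, and $Cg=H'g'$, where $H'$ is the stabilizer in $H$ of $(g'x)|_W$. Placing repeatedly on the orbit of the first untreated point under the current group yields a placement. We call this working *orbit by orbit* [4], [15].

**Lemma 2** (McKay [18]). *Let $X$ be as in Theorem 2. If $G$ has a placement computable in time $Q$ and polynomial space, then a catalog of $X$ takes time $n^{O(1)}Q\,N(X,G)$ and polynomial space.*

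*Proof.* For $S\ne\emptyset$, the set $m(S)=\{c^{-1}(\max cS)\mid c\in C(S)\}$ is an orbit of $stab(S,G)$ and depends equivariantly on $S$. Search depth first from $\emptyset$. At $S$, take one point $i$ from each orbit of $stab(S,G)$ outside $S$. Create the son $S\cup i$ if it is in $X$ and $i\in m(S\cup i)$. The orbit of a nonempty $T\in X$ determines the orbit of the pairs $(T-i,i)$ with $i\in m(T)$. By induction on $|T|$, it is therefore reached exactly once. □

We also use the standard *fiber rule*. Let $f:X\to Y$ be equivariant and onto. For each $y$ in a catalog of $Y$, take a catalog of $f^{-1}(y)$ under $stab(y,G)$. Together these form a catalog of $X$, and $N(Y,G)\le N(X,G)$. For example, $\{0,\dots,q\}^\Omega$ is cataloged in $q$ nested (0, 1) stages, where stage $i$ chooses which of the remaining points get value $i$.

## 3. Placements in polynomial space

Theorem 2 follows from Lemma 2 and the next proposition.

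**Proposition 1.** *Every permutation group of degree $n$ has a placement computable, by a single algorithm, in time $2^{O(\log^5 n)}$ and polynomial space.*

The local test and the use of the automorphisms it finds are due to Babai [1], [2]. His algorithm works with relations of logarithmic arity, which we cannot afford to store. Lemma 3 replaces his Design Lemma. In place of his Split-or-Johnson routine we use one auxiliary call, modeled on the reduction for graphs of bounded valence [15]. Related auxiliary calls, with alternating sections as a measure of progress, appear in [9], [10].

Let $\Gamma=\{1,\dots,r\}$. Tuples in this section have distinct entries. A *cover* is a family of at most $3r/4$ subsets of $\Gamma$, each of size at most $3r/4$, whose union is $\Gamma$.

**Lemma 3.** *Let $r\ge100k$, and let $\chi$ be a (0, 1) coloring of the $k$-tuples of $\Gamma$, given by an oracle. In time $r^{O(k)}$ and space $r^{O(1)}$ we can output, equivariantly under $\mathrm{Sym}(\Gamma)$, either*

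*(i) a nonempty set of covers, possibly with repetitions, or*

*(ii) a set $D$ with $|D|>3r/4$, all of whose $k$-tuples have the same color.*

*Proof.* For tuples $\alpha$ of length $k,k-1,\dots,0$ in turn, we try to define a bit $\chi(\alpha)$ and a set $D(\alpha)\subseteq\Gamma-\alpha$ of size greater than $3r/4$. For length $k$, put $D(\alpha)=\Gamma-\alpha$.

For a shorter $\alpha$, put $E(u)=\Gamma-D(\alpha u)$ if $u\notin\alpha$, and $E(u)=\{u\}$ otherwise. Then $u\in E(u)$ and $|E(u)|<r/4$. Draw an arc from $u$ to each other point of $E(u)$.

(a) Suppose that some point reaches at least $r/4$ points. For each such point, let $A$ be the largest directed ball around it with fewer than $r/4$ points. The sets $E(u)$, $u\in A$, have a union of size at least $r/4$. With the complement of that union, they form a cover.

(b) Otherwise, suppose that there are at most $3r/4$ strong components with no entering arc. Then the sets reached from these components form a cover.

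(c) Otherwise, more than $r/2$ of these components are single points $v$, and none of them lies in $\alpha$. Let $\chi(\alpha)$ be the more frequent value of $\chi(\alpha v)$ among them, with 0 in case of a tie. Let $D(\alpha)$ consist of those $v$ with this value, so that $|D(\alpha)|>r/4$. If $|D(\alpha)|\le3r/4$, this set and its complement form a cover. If not, the definition succeeds.

If covers occur, output all those arising at the first length where this happens. Otherwise, for every $\alpha$ of length less than $k$ and every $u\in D(\alpha)$, case (c) gives

$$\chi(\alpha u)=\chi(\alpha)\qquad\text{and}\qquad D(\alpha)-u\subseteq D(\alpha u).$$

By induction, all $k$-tuples of $D(\emptyset)$ have color $\chi(\emptyset)$. Values are recomputed when needed, by a recursion of depth $k$ that stores $r$ sets per level. □

We now describe the algorithm place$(x,G,\mathcal B)$. The *level* of a call is $j=\lceil\log n\rceil$. The parameter $\mathcal B$ is an invariant partition with classes of size at most $2^{j-1}$. It consists of singletons unless stated otherwise. The case $n=1$ is trivial. Put $k=12+j$.

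*Step 1.* If $G$ is intransitive, work orbit by orbit. An orbit of level $j$ inherits the restriction of $\mathcal B$.

*Step 2.* If $G$ is transitive, coarsen $\mathcal B$ to a system of at least two blocks on which $G$ induces a primitive group $P$. Unless $P$ is a Cameron group with $r\ge100k$, (F1) gives $|P|=2^{O(\log^2n)}$. In that case, branch on the cosets of the kernel, each treated orbit by orbit.

*Step 3.* Otherwise, branch on the at most $2^\ell\ell!$ cosets of the preimage $G_1$ of $\mathrm{Alt}(r)^\ell$. It remains to give a placement for $G_1$.

Let $\varphi:G_1\to\mathrm{Alt}(\Gamma)$ be the projection on the first factor. Let $\mathcal B'$ be the partition of $\Omega$ according to the first $t$-subset, so that $G_1$ acts on $\mathcal B'$ through $\varphi$. For a $k$-subset $T$ of $\Gamma$, consider the following test.

```
local_test(x, T)
   Hg := {h in G1 | φ(h)(T) = {1,...,k}};  W := ∅;
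   Repeat
      If H does not induce a giant on {1,...,k} then return(Hg, not full);
      W' := the set of points affected by this action of H;
      If W' = W then return(Hg, full);
      W := W';
      Update Hg by placing on W;
```

To place on $W$, we branch on the at most $k!$ cosets of the kernel of the action on $\{1,\dots,k\}$ and work orbit by orbit. By (F3), these calls have degree at most $n/k$. As $H$ decreases, $W$ increases, so there are at most $n$ updates. The test is equivariant in $(x,T)$.

If $T$ is full, let $H_0$ be the pointwise stabilizer of $\Omega-W$ in the final group $H$. It fixes $gx$. By (F3), $F_T=g^{-1}H_0g$ is a subgroup of $stab(x,G_1)$ that induces a giant on $T$. It is independent of the choice of $g$, since $H_0$ is normal in $H$.

Give an ordering of $T$ color 1 if some element of the returned coset sends it to $(1,\dots,k)$, and color 0 otherwise. Every $T$ has an ordering of color 1. If $T$ is not full, it also has one of color 0. Apply Lemma 3 to this coloring. In both outcomes we construct branches $Hg$, and each is treated by place$(gx,H,\mathcal B')$.

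*Outcome (i).* Let $a=\lfloor3r/4\rfloor$. For each cover, write its members in distinct rows of an $a\times a$ array, leaving the other cells blank. Any two such arrays differ by an element of $G^*=\mathrm{Sym}(a)\wr\mathrm{Sym}(a)$. Let $y$ be the vector indexed by ordered pairs of cells that records which pairs hold the same point of $\Gamma$. Make an *auxiliary call* to place $y$ under $G^*$, and let $y^*$ be the canonical form.

Each element of $C(y)$ rearranges the array, and thereby numbers $\Gamma$ by order of first occurrence. These numberings form a coset $J\gamma\subseteq\mathrm{Sym}(\Gamma)$. Here $J$ is the group induced by $stab(y^*,G^*)$ on the $r$ classes of cells with equal entries. By (1), $J\gamma$ does not depend on the array chosen. Applying $h\in\mathrm{Sym}(\Gamma)$ to the cover changes it to $J\gamma h^{-1}$.

If this coset has no even element, multiply it on the left by $(1\,2)$. Its preimage under $\varphi$ is the branch associated with the cover.

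*Outcome (ii).* All $k$-subsets $T$ of $D$ are full. Let $F$ be generated by the corresponding groups $F_T$. As $k\ge12$, any two tuples from $D$ of equal length at most 6 are equivalent under $F$. Let $\Delta$ be the orbit of $F$ containing $D$.

We claim that $F$ is 6-transitive on $\Delta$. Suppose that it is $i$-transitive, with $1\le i\le5$, and fix $i-1$ points of $D$. Their stabilizer is transitive on the rest of $\Delta$, and one of its orbits contains all ordered pairs from the rest of $D$. A second orbit on pairs would be a nonempty regular digraph with an independent set containing more than half of its vertices. This is impossible, so $F$ is $(i+1)$-transitive.

By (F2), $F$ induces a giant on $\Delta$. For each $\lceil r/2\rceil$-tuple of $\Delta$, take as a branch the elements of $G_1$ sending it to $(1,\dots,\lceil r/2\rceil)$. The group $F$ is transitive on these branches, so only one is processed.

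*Proof of Proposition 1.* All sets of branches are equivariant, so correctness follows from Lemma 1 once the recursion is shown to end.

Let $alt(G)$ be the largest $r\ge5$ such that $\mathrm{Alt}(r)$ is a quotient of a subgroup of $G$, or 4 if there is none. For $K$ normal in $G$, we have $alt(G)=\max(alt(K),alt(G/K))$. Associate with each call the triple

$$\big(alt(G),\ j,\ alt(G^{\mathcal B})\big).$$

In Step 3, $r\le alt(G^{\mathcal B})\le alt(G)$. The calls made for a transitive group are of three kinds:

- An auxiliary call reduces the first entry by a factor $3/4$, as $alt(G^*)=a$.
- A call on an orbit of a kernel reduces the second entry and does not increase the first.
- A call place$(gx,H,\mathcal B')$ has $alt(\varphi(H))\le3r/4$. It reduces the third entry by a factor $3/4$ and does not increase the others.

The calls of Step 1 are for transitive groups and do not increase the triple lexicographically.

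If $n$ is the initial degree, then $r\le n$ throughout, so all degrees are at most $n^4$. Each entry can thus be reduced $O(\log n)$ times between reductions of an earlier entry, and the depth is $O(\log^3n)$. Each call makes $2^{O(\log^2n)}$ further calls and steps of its own, and stores polynomially many bits. □

From now on, $n$ exceeds a large absolute constant and $L=\lceil\log n\rceil^6$. Thus place() takes time at most $2^L$ in degree at most $n$. In degree $(\log n)^{O(1)}$, it takes time polynomial in $n$. We call a catalog algorithm *efficient* if it meets the bounds of Theorem 1.

## 4. Folding blocks

Let $G$ be transitive, with a system of blocks of size $b\ge2$. To *fold* $x$ is to complement it on each block of weight greater than $b/2$. Folding maps the cube equivariantly onto the family $X$ of vectors with all block weights at most $b/2$. This family is closed under taking subsets.

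**Lemma 4.** $N(X,G)\le 2^{3bL}+2^{-L}N(G)$.

*Proof.* Let $g$ have $c$ cycles on the blocks. A vector fixed by $g$ is specified by independent choices, one for each cycle. For a cycle of length $e$ through a block $B$, the choice is a vector on $B$ fixed by $g^e$. Hence $g$ fixes at most $2^{bc}$ vectors.

At most half of the choices for $B$ have weight $b/2$, since complementing one given cycle of $g^e$ changes the weight. The choices are closed under complementation, so at least a quarter have weight greater than $b/2$. Thus at most a fraction $(3/4)^c$ of the fixed vectors lie in $X$.

Now apply Burnside's lemma, using the first bound when $c<3L$ and the second otherwise. □

**Proposition 2.** *Suppose that*

$$\log N(G)\ge4bL. \tag{2}$$

*Then cataloging the cube reduces to cataloging cubes of dimension at most $n/2$, with $N(G)$ outputs in total. The additional time is $n^{O(1)}N(G)$ and the additional space is polynomial.*

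*Proof.* By Lemma 4, $N(X,G)\le2^{1-L}N(G)$. So Lemma 2 and Proposition 1 catalog $X$ in the stated time. The fiber over $y\in X$ is obtained by complementing any set of blocks of weight less than $b/2$. Under $stab(y,G)$, it is thus the cube indexed by these blocks. Apply the fiber rule. □

## 5. Small groups moving many points

Folding is useless for primitive groups. Here we show that lexicographic representatives can instead be output a whole subcube at a time.

**Proposition 3.** *Suppose that $1\le\log|G|\le n^{0.4}$ and that every nonidentity element moves at least $n^{0.45}$ points. Then the cube has an efficient catalog algorithm.*

Put $\lambda=\lceil\log|G|\rceil$, $w=12\lambda$ and $s=14\lambda$. For $g\ne1$, let $I_g$ consist of the first $6\lambda$ points moved by $g$. The *constraint* $f_g$ requires $x|_{I_g}$ to be lexicographically greater than $(gx)|_{I_g}$. It involves at most $w$ variables. Fix an order on the constraints.

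For $R\subseteq\Omega$, define an enumeration tree as follows. First branch on all variables outside $R$. Then, at each node, find the first constraint violated by some completion of the current assignment.

- If there is none, the node is a leaf, and all its completions satisfy all constraints.
- If that constraint has no free variable, the node is an infeasible leaf.
- Otherwise, branch on all its free variables at once. This is one *round*.

A node is processed in time $n^{O(1)}2^{\lambda+w}$. Call $x$ *deep* if its path assigns at least $s$ variables of $R$.

The next lemma is a form of Håstad's switching lemma [11], proved by Razborov's encoding method [21]. That limited independence suffices for $R$ was shown by Kelley [13]. Switching lemmas are used for enumeration in [12].

**Lemma 5.** *Let each point belong to $R$ with probability $\rho\le1/(8w)$, these events being $(s+w)$-wise independent. Then the expected number of deep vectors is at most $2^{n-s+1}$.*

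*Proof.* Follow a deep vector $x$ up to the first round after which $u\ge s$ variables of $R$ are assigned. Then $u<s+w$. Let $J_1,J_2,\dots$ be the sets of variables of these rounds. Form $x^*$ by replacing the values on each $J_i$ with values that violate the constraint of round $i$, given the assignment made before that round.

The constraint of round 1 is the first one violated by $x^*$. Once $x$ is restored on $J_1$, the constraint of round 2 is the first one violated, and so on. Hence $x$ and $J=\bigcup J_i$ can be recovered from $x^*$ and three items for each of the $u$ variables: its position in its constraint, its value in $x$, and whether it ends its round.

This recovery does not use $R$. For each $u$, it produces a fixed list of at most $2^n(4w)^u$ pairs $(x,J)$ with $|J|=u$. A vector $x$ can be deep only if $J\subseteq R$ for one of its pairs. The expectation is therefore at most $2^n\sum_{u\ge s}(4w\rho)^u\le2^{n-s+1}$. □

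*Proof of Proposition 3.* We list the lexicographically greatest vector of each orbit in time $n^{O(1)}2^{n-\lambda}$, which suffices.

We first choose $R$. Let $\rho$ be the power of $1/2$ with $1/(16w)<\rho\le1/(8w)$. Embed $\Omega$ in a field of characteristic 2 with fewer than $2n$ elements. For each polynomial of degree less than $s+w$, let $R$ be the set of points of $\Omega$ mapped into a fixed subset of density $\rho$. This sample space has size $2^{O(\lambda\log n)}$ and satisfies the hypothesis of Lemma 5.

The mean of $|R|$ is at least a constant times $n^{0.6}$. By the inequalities of Chebyshev and Markov, some $R$ has $|R|\ge\sqrt n$ and at most $2^{n-s+2}$ deep vectors. To find it, count the deep vectors for each $R$ with $|R|\ge\sqrt n$, cutting the tree as soon as at least $s$ variables of $R$ are assigned. The total time is $2^{n-\sqrt n+O(\lambda\log n)}\le2^{n-\lambda}$.

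The full tree for the chosen $R$ has at most $2^{n-|R|+s}+2^{n-s+2}\le2^{n-s+3}$ leaves. A depth-first search thus takes time $n^{O(1)}2^{n-s+\lambda+w}=n^{O(1)}2^{n-\lambda}$. Output all completions of the feasible leaves. Each is strictly greater than its images under all $g\neq 1$, so it is greatest in its orbit and has trivial stabilizer.

Any other vector that is greatest in its orbit agrees with $gx$ on $I_g$ for some $g\ne1$. These $6\lambda$ equations have rank at least $3\lambda$, as they form disjoint paths and cycles of length at least 2. For each $g$, run through their solutions and compare each with all its images. Output a solution, with its stabilizer, if it is greatest and $g$ is the first element giving such an agreement. This takes time $n^{O(1)}2^\lambda2^{n-3\lambda}2^\lambda$. All steps use polynomial space. □

## 6. Graphs and grids

Two families of Cameron groups, besides the giants, are too large for Proposition 3. For them we use Seidel's switching classes.

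**Proposition 4.** *Let $\Omega$ be the edge set of a disjoint union of $m<16L$ copies of $K_r$, or of $K_{r,r}$. If $G$ acts by automorphisms of this graph, then the cube has an efficient catalog algorithm.*

*Proof.* Note that $r\ge\sqrt{n/(16L)}$. Let $U$ be the cut space of the graph over $\mathbb F_2$, so that $r-1\le\log|U|\le2rm$. Call the cosets $x+U$ *classes*. For any given maximal spanning forest, each class has exactly one member disjoint from it. For uniformly random $x$, we first show that

$$\varepsilon:=\sum_{g\ne1}\Pr[\,g\text{ fixes }x+U\,]\le2^{-L}. \tag{3}$$

Consider a component in which $g$ moves the largest number of vertices, say $j$. At most $n^{2jm}$ elements have a given value of $j$.

Suppose that $j\le r/2$. Then the component has a $g$-invariant spanning tree, namely a star or double star centered at fixed vertices. If $g$ fixes the class, it fixes, on this component, the member avoiding the tree. That member is uniform on the other edges, and $g$ moves at least $j(r/2-1)$ of them. The probability is thus at most $2^{-j(r-2)/4}$.

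Suppose that $j>r/2$. A moved vertex lies on at most one fixed edge, so $g$ moves at least $j(r-2)/2$ edges. Then $gx+x$ is uniform on a space of dimension at least $j(r-2)/4$. It lies in $U$ with probability at most $2^{4jm-j(r-2)/4}$.

Both bounds are at most $2^{-jr/5}$. Hence $\varepsilon\le\sum_{j\ge1}(n^{2m}2^{-r/5})^j$, which gives (3).

Let $Z=2^n/(|U||G|)\le N(G)/|U|$. By Burnside's lemma, there are $(1+\varepsilon)Z$ orbits of classes. Also $\varepsilon Z=\sum(1-1/|A|)$, where the sum is over these orbits and $A$ is the stabilizer of a class in the orbit. So at most $2\varepsilon Z$ orbits have $A\ne1$.

We now catalog the classes. Let $X$ be the family of edge sets that avoid, in each component, some spanning star (for $K_r$) or spanning double star (for $K_{r,r}$). It is invariant, closed under taking subsets, and has a polynomial membership test. Each class has between 1 and $r^{2m}$ members in $X$, and we can run through them.

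Catalog $X$ by Lemma 2. Keep $y$ only if its canonical form is least among those of the members of $X\cap(y+U)$. This keeps one class from each orbit. Its stabilizer $A$ is generated by $stab(y,G)$ and elements sending $y$ to the members with the same canonical form. The time is $2^{O(L^2)}Z=O(N(G))$.

Finally, apply the fiber rule. If $A=1$, output the whole class. Otherwise, place each member under $A$ and output those equal to their canonical form. By (3), all these placements take time at most $2\varepsilon Z|U|2^L\le2N(G)$. □

## 7. Large alternating actions

We come to groups that may have too few orbits to pay for any slow computation. That a very large alternating action on small blocks has a rigid structure is known; see [3] and the row normal form of [9]. We prove the form that we need.

**Lemma 6.** *Let $G$ be transitive and let $\mathcal B$, $\mathcal C$ be block systems. Suppose that each block of $\mathcal C$ is a union of $d\ge7$ blocks of $\mathcal B$, on which its stabilizer induces a giant. Suppose also that the kernel $K$ of $G^{\mathcal B}\to G^{\mathcal C}$ is nontrivial. Then we can find in polynomial time a block system $\mathcal D$, whose blocks are unions of $c$ blocks of $\mathcal B$, such that, with $e=|\mathcal C|/c$:*

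*(i) $G^{\mathcal D}$ has a normal subgroup $\mathrm{Alt}(d)^e$, whose factors act naturally on $e$ disjoint clusters of $d$ blocks;*

*(ii) $|K|\le2^{|\mathcal C|}(d!)^e$.*

*Proof.* By normality and transitivity, $K$ induces a giant within each block of $\mathcal C$. Let $K_0$ consist of the elements of $K$ that are even within every such block. It has index at most $2^{|\mathcal C|}$ and is a subdirect product of copies of $\mathrm{Alt}(d)$. It is therefore a direct product of diagonal subgroups [24], which $G$ permutes transitively. Every automorphism of $\mathrm{Alt}(d)$ comes from $\mathrm{Sym}(d)$. So we obtain $\mathcal D$ by merging the blocks of $\mathcal B$ that have the same stabilizer in $K_0$. □

Put $M=4L^3$.

**Proposition 5.** *Let $G$ be transitive, with a block system $\mathcal D$ as in Lemma 6(i) and $n/d\le M^2$. In polynomial time we can establish either that $\log N(G)\ge M$, or that the procedure below is a polynomial time placement for $G$.*

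*Proof.* There are at most $M^2$ clusters, and blocks have size at most $M^2$. Choose a prime $p$ with $M^2<p<2M^2$. As $n$ is large, $d\ge\max(5p,M^3)$.

Take an element inducing a $p$-cycle in one cluster and fixing all other blocks, and raise it to the power $(p-1)!$. The result has order $p$, cycles $p$ blocks, and fixes every point outside them. Call the conjugates of its nontrivial powers *rotations*, and let $A$ be the normal subgroup they generate. Every $p$-cycle in a cluster is induced by a rotation, so $A^{\mathcal D}=\mathrm{Alt}(d)^e$.

*Types.* A *type* is an orbit of $A$ on the pairs $(B,z)$, where $B$ is a block and $z$ is a vector on $B$. Fix a base block in each cluster. The types of a cluster correspond to the orbits of vectors on its base block, under the stabilizer of that block in $A$. Since blocks are small, Proposition 1 and Lemma 2 identify a type, and list up to $M^3$ types, in polynomial time.

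The group $G$ permutes the types. It is the product of $A$ and the stabilizer of the union of the base blocks. That union has $n/d$ points, so $G$ induces on the types a group of order at most $(M^2)!$.

Let $v(x)$ be the vector counting the blocks of each type in $x$. If a cluster has at least $M^3$ types, then $v(x)$ takes at least $\binom{d+M^3-1}{d}\ge2^{M^3-1}$ values. In that case $N(G)\ge2^{M^3-1}/(M^2)!\ge2^M$. So assume that each cluster has fewer than $M^3$ types. There are then at most $M^5$ types in all.

*Automorphisms.* We claim that every $p$-cycle on blocks $B_1,\dots,B_p$ of the same type in $x$ is induced by a rotation fixing $x$.

By Schreier's lemma, $stab(B_i,A)$ is generated by products of at most three rotations. Each such product is supported on at most $3p$ blocks. The rotations avoiding $B_i$ fix it pointwise and induce $\mathrm{Alt}(d-1)$ on the rest of its cluster. Conjugating a generator by a suitable product of them keeps its action on $B_i$ and makes it trivial on all other $B_j$. Thus every permutation induced on $B_i$ by $stab(B_i,A)$ can be realized without moving a point of the other $B_j$.

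Let $g$ be a rotation inducing the given cycle. Let $z$ be the $g$-invariant vector on $\bigcup B_i$ that equals $x$ on $B_1$. On each $B_i$, the vectors $z$ and $x$ have the same type. So some $u\in A$ stabilizes each $B_i$ and sends $z$ to $x$ on their union. Then $ugu^{-1}$ proves the claim.

Consequently, if a type occurs more than $p$ times, every 3-cycle on its blocks is induced by an element of $stab(x,G)$. To find one, take any $g$ inducing the 3-cycle. Then place $x$ and $gx$ under the kernel of $G\to G^{\mathcal D}$, orbit by orbit. This takes polynomial time, as those orbits are small. Let $F$ be generated by the elements so found.

*The placement.* First place $v(x)$, written in binary, under $G$. This is a problem of degree $(\log n)^{O(1)}$. By Lemma 1, it remains to place vectors with a given value $v(x)=v$ under $G_v=stab(v,G)$. Note that $A\le G_v$.

A *labeling* gives each block a type of its cluster and a number. Type $t$ must be used $v_t$ times. Among the blocks of type $t$, exactly $\min(v_t,p)$ get number 0, and the others get $1,2,\dots$ without repetition. Each cluster has two blocks with equal labels, so $A$ is transitive on the labelings.

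Fix a reference labeling depending only on $v$, and let $H$ be its stabilizer in $G_v$. The group $H\cap A$ is the preimage of an explicit subgroup of $\mathrm{Alt}(d)^e$. Together with the generators of $G_v$, each corrected by an element of $A$, it generates $H$.

For each labeling whose types are those of $x$, take as a branch the elements of $G_v$ sending it to the reference labeling. These branches are equivariant, and $F$ is transitive on them. Since $H$ preserves the numbers, its orbits have size at most $pM^7$. Working orbit by orbit on a single branch thus takes polynomial time. □

## 8. The complete algorithm

*Proof of Theorem 1.* Degrees below an absolute constant are treated by brute force. If $G$ is intransitive, apply the fiber rule to the restriction of vectors to one orbit. This gives two nested stages whose degrees sum to $n$.

Let $G$ be transitive. Take a system of $m$ blocks of the least possible size $b\ge2$, with $b=n$ if $G$ is primitive. The stabilizer of a block induces a primitive group $P$ on it.

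*Case 1: $b\ge L^2$ and $P$ is not a giant.* By (F1),

$$\log|G|\le m(\log|P|+\log m)\le3n/4.$$

If $m\ge16L$, then (2) holds and we fold.

Let $m<16L$. If $P$ is a Cameron group with $t\ell=2$, each block is the edge set of $K_r$ or $K_{r,r}$, and Proposition 4 applies. Otherwise (F1) gives $\log|P|=O(b^{1/3}\log b)$, so $\log|G|\le n^{0.4}$. A nonidentity element either moves a block or acts nontrivially inside one. By (F2), it moves at least $\sqrt b/2\ge n^{0.45}$ points. Proposition 3 applies.

*Case 2: $b\ge L^2$ and $P$ is a giant.* Suppose first that $G$ contains $\mathrm{Alt}(b)^m$. Then vectors with the same block weights are equivalent. Catalog the weight vectors in $\{0,\dots,b\}^m$, using $b$ nested stages of degree at most $m$. For each one, output any $x$ with these weights. To get $stab(x,G)$, correct each generator of the stabilizer of the weights by an element of $\mathrm{Alt}(b)^m$, and add $stab(x,\mathrm{Alt}(b)^m)$.

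Suppose now that $G$ does not contain $\mathrm{Alt}(b)^m$. If $G$ is faithful on the blocks, then $b!/2\le|G|\le m!$, so $m\ge b$. If not, apply Lemma 6 with $\mathcal B$ the singletons. It gives $c\ge2$, hence $m\ge c\ge b$ by the choice of $b$. In both situations,

$$|G|\le m!\,2^m(b!)^{m/b}\le(2n)^m.$$

Thus $\log N(G)\ge mb/2\ge4bL$, and we fold.

*Case 3: $b<L^2$.* Here we may fold as soon as we know that $\log N(G)\ge M$. Take a maximal chain of block systems from the singletons to $\{\Omega\}$. Let $\mathcal C$ be its first member with blocks of size at least $M$, and let $\mathcal B$ be the preceding member.

If $|\mathcal C|\ge M$, the multiset of weights of the blocks of $\mathcal C$ takes at least $\binom{2M}{M}\ge2^M$ values, and we fold.

Otherwise, a block of $\mathcal C$ contains $d>n/M^2$ blocks of $\mathcal B$, on which its stabilizer acts primitively. If this action is not a giant, it has at least $2^{d/2}$ orbits on subsets, by (F1). These give distinct orbits of $G$, and we fold. If it is a giant, then $|G^{\mathcal B}|\ge d!/2>|\mathcal C|!$, so Lemma 6 applies. By Proposition 5, we either fold or use Lemma 2 with a polynomial time placement.

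*Complexity.* The case is determined in polynomial time. Let $T(n)$ bound the total time divided by the number of outputs, for degrees at most $n$. Each case uses nested stages of degrees at most $n_i<n$, with $\sum n_i\le n$. No stage has more than $N(G)$ outputs in total. All other work takes time at most $c_0n^\kappa N(G)$, for absolute constants $c_0$ and $\kappa\ge1$. Hence

$$T(n)\le\max\sum_iT(n_i)+c_0n^\kappa,$$

the maximum being over such sequences $(n_i)$. Since $\sum n_i^{\kappa+1}\le n(n-1)^\kappa\le n^{\kappa+1}-n^\kappa$, induction gives $T(n)\le c_0n^{\kappa+1}$.

A stage is suspended while each of its outputs is processed, so no catalog is stored. The space satisfies a recurrence of the same form. □

## 9. Applications

**Corollary 1.** *Consider an integer linear program with variables in $\{0,\dots,q\}$, given with a permutation group $G$ that preserves its objective and feasible set. It can be solved in space polynomial in $q$ and the input size, and in time $N(\{0,\dots,q\}^n,G)$ times such a polynomial.*

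*Proof.* Use Theorem 1 in $q$ nested stages, and evaluate each output. □

The same argument applies to any invariant objective given by an oracle. In that setting the time is optimal up to the polynomial factor, since in the worst case every orbit must be queried.

Theorem 1 covers the three kinds of symmetry in the computations of [16]. It lists the families of $k$-subsets of a $v$-set up to isomorphism, where $n=\binom vk$. It lists the binary codes of length $w$ up to equivalence, where $n=2^w$. It also lists the subsets of a Steiner triple system up to its given automorphism group. In each case the space, and the amortized time per object, are polynomial in $n$.

The feasible solutions of a packing problem are closed under taking subsets, as are the complements of the feasible solutions of a covering problem. For these problems, Theorem 2 gives quasipolynomial time per nonisomorphic *feasible* solution, in polynomial space.

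*Remark.* Theorem 1 bounds the total time and not the delay between outputs, and it counts all orbits of the cube. We do not know whether polynomial delay is possible, or whether the factor in Theorem 2 can be made polynomial. The thresholds in the proof are far too large for practical use. □
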